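# Finite-sample optimality and depth-uniform stability of progressively trained JKO flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A JKO flow is a normalizing flow trained greedily, one block at a time, on the loss of a Wasserstein proximal step. The generation guarantee of Cheng, Lu, Tan and Xie is a population result. It assumes that each block nearly satisfies a first-order condition, and its bound on inversion errors grows exponentially with depth. We analyze the training procedure itself. For $\beta$-smooth, possibly multimodal densities on $\mathbb R^d$ that are strongly log-concave at large scales, we show that $O(\log m)$ blocks fitted successively to the same $m$ samples attain the minimax rate $m^{-2\beta/(2\beta+d)}$ in Kullback–Leibler (KL) divergence, up to logarithmic factors. The learned encoder converges at the same rate, inversion errors accumulate only linearly, and for spline blocks each training problem is convex. The proof rests on two results about the JKO scheme. The first is an exact identity by which the block losses sum to a log-likelihood ratio. The second is a comparison theorem with the one-dimensional scheme. It gives a sharp bound on the product of the Lipschitz constants of all reverse blocks, uniformly in dimension, step size and depth.

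## 1 Introduction

A normalizing flow transports data to Gaussian noise by an invertible map and generates samples by running the map backwards. Most flows are trained end-to-end by maximum likelihood. The JKO flow of Xu, Cheng and Xie [1] instead fits one block, freezes it, moves the data through it, and then fits the next. Each block imitates one step of the Jordan–Kinderlehrer–Otto (JKO) scheme [2].

Cheng, Lu, Tan and Xie [3] proved that this model has KL error $O(\varepsilon^2)$ after $O(\log(1/\varepsilon))$ blocks, provided that each block leaves a Wasserstein gradient of norm at most $\varepsilon$. They ask for an analysis of learning that accounts for this hypothesis, and for finite-sample rates. Their treatment of inexact inversion also assumes a Lipschitz bound on each reverse block. Multiplying these bounds amplifies the inversion error by a power of $1/\varepsilon$.

A finite-sample analysis meets two obstacles. A block is trained on the output of earlier blocks, whose law is random and may be much rougher than the data law. Its training points are also dependent, because the earlier blocks were fitted to them. We give an overview of the three results that deal with these problems.

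First, the excess losses of the blocks over the *exact* JKO maps sum, at every single point, to a log-likelihood ratio plus a nonnegative term (Theorem 4.2). Greedy training is therefore approximate maximum likelihood. A block only has to compete with one fixed map, whatever the earlier blocks have done.

Second, these fixed maps are uniformly regular (Theorem 4.1). If $\log(p/q)$ is $L$-Lipschitz, where $p$ is the data density and $q$ is the standard Gaussian, then the exact reverse blocks satisfy
$$\prod_{n=1}^{\infty}\max\{1,\operatorname{Lip}(S_n^*)\}\le \mathbb E\,e^{L|Z|}\le 2e^{L^2/2},\qquad Z\sim\mathcal N(0,1),$$
for every dimension and every step size. The constant $\mathbb E e^{L|Z|}$ is attained. The theorem also covers Gaussian smoothings of arbitrary compactly supported distributions.

Third, the two results give an oracle inequality for progressive training (Theorem 5.1) and the minimax rate up to logarithms (Corollary 5.2). They also give a $\mathcal W_2$ guarantee under inexact inversion with no exponential factor (Corollary 5.3). The data class for these results is smaller than the finite-second-moment class of [3], but no first-order condition is assumed.

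### 1.1 Progressive flow models

Convergence of the exact JKO scheme is well understood, including under a log-Sobolev inequality [4, 5]. Inexact steps are studied in [3, 4, 6], and contractivity of the step in [7]. In the inexact analyses, the error of a step is an input, measured against the proximal problem at the current iterate. We measure it against the maps of the exact trajectory. The resulting identity is a pointwise form of the Kantorovich and Donsker–Varadhan duality for one JKO step, for which see [5].

### 1.2 Additional related works

**Statistical guarantees.** Near-minimax rates are known for diffusion models [8]. For flows trained by a single likelihood objective on bounded domains, rates were obtained in [9, 10]. Our treatment of the likelihood uses the classical discretization argument [11]. We know of no earlier minimax result for block-wise JKO training.

**Lipschitz transport maps.** Formally, the JKO generator becomes the Brenier map as the step size tends to infinity, and the Kim–Milman heat flow map [12] as it tends to zero. Dimension-free bounds for the first go back to Caffarelli [13]. Gwóźdź [14] recently extended them to log-Lipschitz perturbations, with a constant of order $Le^{4L^2}$. Bounds for the second, including log-Lipschitz perturbations and Gaussian mixtures, appear in [15, 16, 17]. These results do not control the discrete scheme uniformly in the step size $\gamma$. A bound that loses a fixed factor per Brenier map is applied about $1/\gamma$ times per unit time.

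**Maximum principles.** First-order estimates along the JKO scheme were proved in [18, 19], and one-sided second-order estimates of Li–Yau type in [20, 21]. The latter concern the forward maps, and our forward bound is a Caffarelli-type argument of the same kind. The reverse maps require the opposite inequality. For it we borrow moduli of convexity and two-point comparison with a one-dimensional model from Andrews and Clutterbuck [22]; see also Conforti [23]. Our one-dimensional models belong to the class of Ellis, Monroe and Newman [24].

### 1.3 Notations

We write $q$ for the density of $\mathcal N(0,I_d)$, $G(\rho)=\mathrm{KL}(\rho\|q)$, and $\mathcal P_2$ for the laws with finite second moment. We put $h^2(p,g)=\int(\sqrt p-\sqrt g)^2$ and $\|v\|_p^2=\int|v|^2p$. The open ball of radius $r$ about the origin is $B_r$. Hölder norms are maxima of the usual sup norms and seminorms, with the operator norm on matrices. The step size is $\gamma>0$, and throughout
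$$c=1+1/\gamma .$$
A density $e^{-U}\in\mathcal P_2$ is called *regular* if $U:\mathbb R^d\to\mathbb R$ is locally Lipschitz.

## 2 Preliminaries

### 2.1 Optimal transport

Besides Brenier's theorem and the weak stability of optimal plans [25], we use three known facts.

**(F1)** [26] Let $\Omega$ be open and convex. Take densities on $\Omega$ and on $\mathbb R^d$ that are bounded above and away from zero on bounded subsets of their domains, and are of class $C^{k,\theta}_{\rm loc}$ with $k\ge0$, $\theta\in(0,1)$. Then the Brenier map is a $C^{k+1,\theta}_{\rm loc}$ diffeomorphism of $\Omega$ onto $\mathbb R^d$.

**(F2)** (Caffarelli and Schauder estimates [27].) Let $s>0$ be a non-integer. If $\psi\in C^2(B_1)$, $M^{-1}I\preceq\nabla^2\psi\preceq MI$ and $\|\log\det\nabla^2\psi\|_{C^s(B_1)}\le M$, then $\|\nabla^2\psi\|_{C^s(B_{1/2})}\le C(d,s,M)$.

**(F3)** (Talagrand and log-Sobolev inequalities [25].) $\ \mathcal W_2^2(\rho,q)\le2G(\rho)\le\|\nabla\log(\rho/q)\|_\rho^2$.

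### 2.2 The exact JKO scheme

Starting from the data density $\rho_0=p=e^{-U_0}$, define
$$\rho_n=\operatorname*{argmin}_{\rho\in\mathcal P_2}\ G(\rho)+\frac1{2\gamma}\mathcal W_2^2(\rho,\rho_{n-1}).\tag{1}$$

**Lemma 2.1.** *If $p$ is regular, then so is each $\rho_n=e^{-U_n}$. The Brenier map $T_n^*=\nabla\psi_n$ from $\rho_{n-1}$ to $\rho_n$ is a $C^1$ diffeomorphism. Its inverse is $S_n^*=\nabla\varphi_n$, where the conjugate convex functions $\psi_n,\varphi_n$ can be normalized so that*
$$U_n(x)=\frac c2|x|^2-\frac1\gamma\varphi_n(x),\qquad \log\det\nabla^2\psi_n=U_n\circ T_n^*-U_{n-1}.\tag{2}$$
*Moreover, $G(\rho_n)\le(1+\gamma)^{-n}G(p)$.*

This is essentially standard. Appendix A proves it in the slightly more general form that we need. We call $\Phi_n^*=T_n^*\circ\dots\circ T_1^*$ the exact encoder.

## 3 Setup of JKO flow model and assumptions

### 3.1 Forward and reverse processes

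The loss of a $C^1$ diffeomorphism $T$ at a point $x$ is, as in [1],
$$\mathcal L(T;x)=\frac12|T(x)|^2-\log|\det DT(x)|+\frac1{2\gamma}|T(x)-x|^2 .$$

**Forward process.** Let $X_1,\dots,X_m$ be independent samples from $p$, and write $\mathbb P_mf=\frac1m\sum_if(X_i)$. Fix classes of maps $\mathcal T_1,\dots,\mathcal T_N$. Put $\Phi_0=\mathrm{Id}$ and $\Phi_n=T_n\circ\Phi_{n-1}$. Progressive training chooses $T_n\in\mathcal T_n$ successively so that
$$\mathbb P_m\mathcal L(T_n;\Phi_{n-1}(\cdot))\le\inf_{T\in\mathcal T_n}\mathbb P_m\mathcal L(T;\Phi_{n-1}(\cdot))+\varepsilon_{\rm opt}.\tag{3}$$
All blocks use the same sample. We write $p_n=(\Phi_n)_\#p$.

**Reverse process.** The generated density is $q_0=(\Phi_N^{-1})_\#q$. If $T_n^{-1}$ is replaced by a computed map $S_n$, put $\tilde q_N=q$ and $\tilde q_{n-1}=(S_n)_\#\tilde q_n$. Following [3], we measure the inversion error by
$$\|T_n\circ S_n-\mathrm{Id}\|_{\tilde q_n}\le\varepsilon_{\rm inv}.\tag{4}$$

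### 3.2 Assumptions on the data

**Definition 3.1.** Let $\bar\Lambda\ge1$. A *$\bar\Lambda$-profile* is an even function $u:\mathbb R\to\mathbb R$ such that $\int e^{-u}=1$, $u(s)-\bar\Lambda s^2/2$ is concave, and $u$ has a convex derivative on $(0,\infty)$.

**Assumption 1 (Modulus of convexity).** The density $p=e^{-U_0}$ is regular, and there is a $\bar\Lambda$-profile $u_0$ such that, for almost every $(x,y)$,
$$\Big\langle\nabla U_0(x)-\nabla U_0(y),\frac{x-y}{|x-y|}\Big\rangle\ge2u_0'\Big(\frac{|x-y|}2\Big).\tag{5}$$

The right side may be negative at short distances, so $p$ may have many modes. Define
$$K_\infty=e^{u_0(0)}/\sqrt{2\pi},\qquad K=\sqrt{\bar\Lambda}\,K_\infty .$$

**Example 3.2.**

(a) Let $U_0$ be an $\alpha$-strongly convex function plus an $L$-Lipschitz function. Then (5) holds with $u_0=\alpha s^2/2-L|s|+\text{const}$. Here $\bar\Lambda=\max\{\alpha,1\}$ and $K_\infty=\alpha^{-1/2}\,\mathbb Ee^{L|Z|/\sqrt\alpha}$.

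(b) Let $p=P*\mathcal N(0,\tau^2I_d)$, where $0<\tau\le1$ and $P$ is any law on $\overline B_{R_0}$. Then (5) holds with $e^{-u_0}$ the density of $\frac12\mathcal N(-R_0,\tau^2)+\frac12\mathcal N(R_0,\tau^2)$; see Appendix A. Here $\bar\Lambda=\tau^{-2}$ and $K=e^{R_0^2/(2\tau^2)}$. This covers bounded data after the short initial diffusion used in [1, 3].

Statistical rates also require smoothness.

**Assumption 2 (Smooth data).** Assumption 1 holds with the profile of Example 3.2(a). For some non-integer $\beta>2$ and some $\Lambda\ge1$, we have $|\nabla U_0(0)|\le\Lambda$ and $\|\nabla^2U_0\|_{C^{\beta-2}(\mathbb R^d)}\le\Lambda$.

The densities in Example 3.2(b) satisfy Assumption 2 for every such $\beta$, with $\alpha=\tau^{-2}$, $L=R_0/\tau^2$ and a suitable $\Lambda$.

### 3.3 Assumptions on the blocks

We need two sequences of numbers, neither of which depends on $d$. Let $\bar\rho_n=e^{-u_n}$ be the iterates of (1) in dimension one, started from $e^{-u_0}$, and put
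$$b_n=\bar\rho_n(0)/\bar\rho_{n-1}(0).$$
Starting from $\Lambda_0=\Lambda\ge1$, define $a_n\ge1$ and $\Lambda_n\ge1$ by
$$ca_n^2-\frac{a_n}\gamma=\Lambda_{n-1},\qquad\Lambda_n=\frac{\Lambda_{n-1}}{a_n^2}=c-\frac1{\gamma a_n}.\tag{6}$$

**Assumption 3 (Block classes).** Let $N=\lceil\log m/\log(1+\gamma)\rceil$ and $R=(\log m)^3$. Each $\mathcal T_n$ is a non-random class of $C^1$ diffeomorphisms of $\mathbb R^d$ with the following properties.

1. Every $T\in\mathcal T_n$ has $\operatorname{Lip}(T)\le e^{1/N}a_n$, $\operatorname{Lip}(T^{-1})\le e^{1/N}b_n$, $|T(0)|\le\log m$ and $\operatorname{Lip}(DT)\le m$.
2. $\mathcal T_n$ contains an $m^{-3}$-net for the $C^1(B_R)$ norm with at most $e^H$ elements, where $H\ge1$.
3. Some $\tilde T_n\in\mathcal T_n$ has $\|\tilde T_n-T_n^*\|_{C^1(B_R)}\le\eta$.

These conditions concern the architecture and not the outcome of training. Corollary 5.2 verifies all three for an explicit class.

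## 4 Structure of the forward process

The proofs for this section are in Appendix B.

### 4.1 Lipschitz constants of the exact blocks

**Theorem 4.1 (Comparison with the one-dimensional scheme).** *Under Assumption 1, the following hold for every $d\ge1$ and $\gamma>0$.*

*(i) For every $n\ge1$, $u_n$ is a profile, the pair $(U_n,u_n)$ satisfies (5), and $\operatorname{Lip}(S_n^*)\le b_n$.*

*(ii) We have*
$$\prod_{n=1}^\infty\max\{1,b_n\}\le K,\qquad\prod_{n=1}^\infty b_n=K_\infty .$$

*(iii) If also $U_0-\Lambda|x|^2/2$ is concave, then $\operatorname{Lip}(T_n^*)\le a_n$ and $\prod_{n\ge1}a_n\le\sqrt\Lambda$.*

*Part (i) is sharp. For $d=1$, the choice $U_0=u_0$ satisfies (5) and gives $\operatorname{Lip}(S_1^*\circ\dots\circ S_N^*)=b_1\cdots b_N$ for every $N$ and $\gamma$.*

The scheme acts coordinatewise on product densities. Taking products with Gaussians therefore shows that the constants in Example 3.2 are sharp in every dimension.

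### 4.2 Greedy losses sum to a likelihood

Define the Fenchel gap
$$D_n(x,z)=\psi_n(x)+\varphi_n(z)-\langle x,z\rangle\ge0 .$$
It vanishes exactly when $z=T_n^*(x)$.

**Theorem 4.2 (Likelihood identity).** *Let $p$ be regular and let $T_1,\dots,T_n$ be any $C^1$ diffeomorphisms. Put $x_k=\Phi_k(x)$, and let $g_n$ be the density of $(\Phi_n^{-1})_\#\rho_n$. Then, for every $x\in\mathbb R^d$,*
$$\sum_{k=1}^n\big[\mathcal L(T_k;x_{k-1})-\mathcal L(T_k^*;x_{k-1})\big]=\log\frac{p(x)}{g_n(x)}+\frac1\gamma\sum_{k=1}^nD_k(x_{k-1},x_k).\tag{7}$$

Since (7) is pointwise, it can be averaged over the training sample even when the blocks depend on that sample. Averaging over $p$ gives a dimension-free statement that needs none of Assumptions 1–3.

**Corollary 4.3.** *Let $p$ be regular. Suppose $\mathcal L(T_n;\cdot)-\mathcal L(T_n^*;\cdot)$ is integrable under $p_{n-1}$, with mean $\delta_n$. Then $\mathrm{KL}(p_N\|\rho_N)\le\sum_{n\le N}\delta_n$, and*
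$$\mathrm{TV}(p,q_0)\le\Big(\frac12\sum_{n\le N}\delta_n\Big)^{1/2}+\Big(\frac{G(p)}{2(1+\gamma)^N}\Big)^{1/2}.$$

## 5 Generation guarantee of reverse process

In this section and in Appendix C, which contains the proofs, $C$ and $m_0$ depend only on $d,\alpha,L,\Lambda,\beta,\gamma$.

### 5.1 Finite-sample guarantee without inversion error

**Theorem 5.1 (Oracle inequality for progressive training).** *Suppose Assumptions 2 and 3 hold and $m\ge m_0$. With probability at least $1-1/m$, every sequence of blocks satisfying (3) obeys*
$$\mathrm{KL}(p\|q_0)+\|\Phi_N-\Phi_N^*\|_p^2\le C(\log m)^C\Big(\frac Hm+\eta^2+\varepsilon_{\rm opt}\Big).$$

The three terms are the sampling, approximation and optimization errors listed in [3, Section 3.2]. The encoder bound comes from the proximal term in the loss. Likelihood alone does not identify an encoder, since composing with a rotation leaves $q_0$ unchanged.

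We now give an explicit architecture. Let $\omega=m^{-1/(2\beta+d)}$. Let $\mathcal V$ be the span of the tensor-product B-splines of degree $\lceil\beta\rceil+1$ on the grid $\omega\mathbb Z^d$ whose supports meet the ball of radius $2(\log m)^5$. Define
$$\mathcal T_n=\Big\{T=\frac{\mathrm{Id}}{b_n}+\nabla v:\ v\in\mathcal V,\ \ \frac{e^{-1/N}}{b_n}I\preceq DT\preceq e^{1/N}a_nI,\ \ |T(0)|\le\log m\Big\}.\tag{8}$$
The constraints and the loss are convex in $v$. Thus each problem (3) is a finite-dimensional convex program.

**Corollary 5.2 (Minimax rate).** *Suppose Assumption 2 holds and $m\ge m_0$. Train $N=\lceil\log m/\log(1+\gamma)\rceil$ blocks in the classes (8), with $\varepsilon_{\rm opt}\le m^{-2\beta/(2\beta+d)}$. With probability at least $1-1/m$,*
$$\mathrm{KL}(p\|q_0)+\|\Phi_N-\Phi_N^*\|_p^2\le C(\log m)^C\,m^{-2\beta/(2\beta+d)}.$$

**Remark 5.1 (Optimality).** Let $\alpha\le1<\Lambda$ and $L>0$. Then Assumption 2 holds for all densities $q(1+w)$ with $w$ supported in the unit cube and $\|w\|_{C^\beta}$ small. On this family, the classical hypercube lower bound [28] shows that every estimator has squared Hellinger error, and hence KL error, at least of order $m^{-2\beta/(2\beta+d)}$ with probability bounded away from zero. So the KL rate is optimal up to the logarithm. We make no optimality claim for the encoder rate.

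### 5.2 Guarantee with inversion error

**Corollary 5.3.** *Suppose Assumption 1 and (4) hold, and $\operatorname{Lip}(T_n^{-1})\le e^{1/N}b_n$ for $n\le N$. Then, for every $d$, $\gamma$ and $N$,*
$$\mathcal W_2(p,\tilde q_0)\le eK\Big(\sqrt{2\,\mathrm{KL}(p\|q_0)}+N\varepsilon_{\rm inv}\Big).$$
*In particular, on the event of Corollary 5.2,*
$$\mathcal W_2(p,\tilde q_0)\le C(\log m)^Cm^{-\beta/(2\beta+d)}+C\varepsilon_{\rm inv}\log m .$$

**Remark 5.2.** In [3], reverse blocks are assumed to be $e^{\gamma\kappa}$-Lipschitz. For Gaussian $q$, the bound there is $O(\varepsilon)$ when $\varepsilon_{\rm inv}=O(\varepsilon^{1+8\kappa})$. Here $\varepsilon_{\rm inv}=O(\varepsilon/\log(1/\varepsilon))$ suffices. The gain comes from Theorem 4.1, which shows that a bounded total Lipschitz constant can be imposed without losing accuracy.

## 6 Discussion

For the data considered here, greedy training on a reused sample loses at most logarithmic factors in worst-case KL error against any estimator, including end-to-end maximum likelihood.

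Several limitations remain. The constants in Theorem 4.1 and in the first bound of Corollary 5.3 are dimension-free, but those in Theorem 5.1 are not. The classes (8) require bounds on $\alpha,L,\Lambda$ and knowledge of $\beta$. Theorem 5.1 applies to any neural architecture satisfying Assumption 3, but it does not show that non-convex training makes $\varepsilon_{\rm opt}$ small. Finally, the proof of Theorem 4.1 uses that $q$ is Gaussian, and we do not know whether a similar comparison holds for other strongly log-concave targets.

## Appendix A. Proofs and lemmas in Sections 2 and 3

**Lemma A.1.** *Let each of $\Omega_0,\Omega_1$ be a ball $B_r$ or $\mathbb R^d$, with at least one equal to $\mathbb R^d$. Let $\mu=e^{-U_0}1_{\Omega_0}\in\mathcal P_2$, with $U_0$ locally Lipschitz on $\mathbb R^d$. If $\Omega_1$ is a ball, assume that $\mu$ has sub-Gaussian tails.*

*(i) Among laws on $\Omega_1$, the functional $G+\mathcal W_2^2(\cdot,\mu)/(2\gamma)$ has a unique minimizer $\rho=e^{-U_1}1_{\Omega_1}$. The Brenier map $T:\Omega_0\to\Omega_1$ is a $C^1$ diffeomorphism, and (2) holds on these domains. If $U_0$ is smooth, so is $T$.*

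*(ii) Consider a sequence of such problems, with $\mu_k\to\mu$ in $\mathcal W_2$ for a regular $\mu$, and $\Omega_{1,k}\uparrow\mathbb R^d$. Let $T$ be the map of the unconstrained step from $\mu$. Then every point of the graph of $T$ is a limit of points of the graphs of the maps of these problems.*

*Proof.* (i) The functional $G$ is strictly convex and has weakly compact sublevel sets, while $\mathcal W_2^2(\cdot,\mu)$ is convex and weakly lower semicontinuous. This gives existence and uniqueness.

Let $q'$ be $q$ conditioned on $\Omega_1$. Replacing $\rho$ by $(1-t)\rho+tq'$ changes the objective by at most $q'(\{\rho=0\})\,t\log t+O(t)$. Hence $\rho>0$ almost everywhere on $\Omega_1$. The Brenier potential $\varphi$ from $\rho$ to $\mu$ is therefore finite and locally Lipschitz there.

For $\xi\in C_c^\infty(\Omega_1;\mathbb R^d)$, compare $\rho$ with $(\mathrm{Id}+t\xi)_\#\rho$, using the coupling $(x+t\xi(x),\nabla\varphi(x))$. Differentiating at $t=0$ gives
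$$\int\big(\langle cx-\nabla\varphi/\gamma,\xi\rangle-\operatorname{div}\xi\big)\rho=0 .$$
So $\nabla\rho=-\rho\nabla U_1$ with $U_1=c|x|^2/2-\varphi/\gamma$. Thus $\rho e^{U_1}$ is constant, and we normalize $\varphi$ to make it $1$.

To apply (F1) when $\Omega_1$ is a ball, we must check that $\varphi$ is bounded. It is bounded below by convexity, so $\rho$ is bounded away from zero. Let $y\in\partial\varphi(x)$, $y\neq0$, and let $t$ be the distance from $x$ to $\partial\Omega_1$. By monotonicity, $|\nabla\varphi|\ge|y|/2$ almost everywhere on the part of $\Omega_1$ in the cone with vertex $x$, axis $y$ and half-angle $\pi/3$. Hence $t^d\le C\mu(|\cdot|\ge|y|/2)$, which gives $|y|\le C(1+|\log t|)^{1/2}$. This bound is integrable along radii, so $\varphi$ is bounded.

Now (F1) shows that $T$ is a $C^1$ diffeomorphism. The second equation in (2) is the change of variables formula. Since $U_1$ is as smooth as $\varphi$, repeated use of (F1) gives the last claim.

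(ii) Let $\rho$ be the unconstrained minimizer for $\mu$. Using $\rho$ conditioned on $\Omega_{1,k}$ as a competitor shows that the upper limit of the optimal values is at most the optimal value for $\mu$. The minimizers are therefore tight. By lower semicontinuity and uniqueness, they converge weakly to $\rho$. The optimal plans then converge weakly to $(\mathrm{Id},T)_\#\mu$, whose support is the whole graph of $T$. ∎

*Proof of Lemma 2.1.* Only the last claim remains. By (2), $\nabla\log(\rho_n/q)=(S_n^*-\mathrm{Id})/\gamma$. So (F3) gives $\mathcal W_2^2(\rho_n,\rho_{n-1})\ge2\gamma^2G(\rho_n)$. Using $\rho_{n-1}$ as a competitor in (1) yields $(1+\gamma)G(\rho_n)\le G(\rho_{n-1})$. ∎

*Verification of Example 3.2(b).* Let $Y\sim P$, let $X$ be its Gaussian smoothing, and let $\nu$ be a unit vector. Put $f(t)=\mathbb E[\langle Y,\nu\rangle\mid X=y+t\nu]$. Then
$$\partial_\nu U_0(y+t\nu)=\frac{\langle y,\nu\rangle+t-f(t)}{\tau^2},\qquad f'=\frac{\operatorname{Var}(\langle Y,\nu\rangle\mid X)}{\tau^2}\le\frac{R_0^2-f^2}{\tau^2}.$$
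So either $f$ is constant or $\operatorname{artanh}(f/R_0)$ is $R_0/\tau^2$-Lipschitz. In both cases $f(r)-f(0)\le2R_0\tanh(R_0r/(2\tau^2))$. This is (5), because $u_0'(s)=\tau^{-2}(s-R_0\tanh(R_0s/\tau^2))$. This function is convex on $(0,\infty)$, and $u_0''\le\tau^{-2}$. ∎

## Appendix B. Proofs and lemmas in Section 4

A profile has $u'(0+)\le0$, since it is even and semiconcave. By integrability, $u'$ is positive somewhere on $(0,\infty)$, so by convexity it grows at least linearly. Hence $e^{-u}$, and every density satisfying (5), has sub-Gaussian tails.

Sections B.1–B.3 treat one step, and we omit its index from $T^*,S^*,\psi,\varphi$ and $a$.

### B.1 The forward map

**Lemma B.1.** *Suppose $e^{-U_0}$ is regular with sub-Gaussian tails and $U_0-\Lambda|x|^2/2$ is concave. Then $\operatorname{Lip}(T^*)\le a$, and $U_1-\Lambda_1|x|^2/2$ is concave.*

*Proof.* By Lemma A.1(ii), it suffices to prove the Lipschitz bound for the map $T=\nabla\psi$ of the problem with $\Omega_1=B_r$. Write $\delta_zf(y)=f(y+z)+f(y-z)-2f(y)$, and suppose that
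$$\delta:=\sup_{y,z}\big(\delta_z\psi(y)-a|z|^2\big)>0 .$$

This supremum is attained. Indeed, $\delta_z\psi\le2r|z|$, so $z$ stays bounded along a maximizing sequence. Suppose $|y|\to\infty$ with $y/|y|\to\nu$. By monotonicity, every limit point $x$ of $T(y)$ satisfies $\langle x-x',\nu\rangle\ge0$ for all $x'\in B_r$, so $x=r\nu$. Then $\delta_z\psi(y)\le\langle T(y+z)-T(y-z),z\rangle\to0$, which is impossible along a maximizing sequence.

At a maximum, the first-order conditions give $T(y\pm z)=T(y)\pm az$. The second-order condition in $y$ and the concavity of $\log\det$ give $\delta_z\log\det\nabla^2\psi(y)\le0$. Since $\varphi(T(y))=\langle y,T(y)\rangle-\psi(y)$, equation (2) reads
$$\log\det\nabla^2\psi=\frac c2|T|^2-\frac{\langle y,T\rangle}\gamma+\frac\psi\gamma-U_0 .$$
Applying $\delta_z$ and using (6), we get the contradiction
$$0\ge\Big(ca^2-\frac{2a}\gamma+\frac a\gamma-\Lambda\Big)|z|^2+\frac\delta\gamma=\frac\delta\gamma .$$
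So $\nabla^2\psi\preceq aI$. For the unconstrained step it follows that $\nabla^2U_1=cI-\nabla^2\varphi/\gamma\preceq\Lambda_1I$. ∎

### B.2 The one-dimensional step

Let $\chi$ be the increasing map from $e^{-u_0}$ to $e^{-u_1}$, and let $\sigma=\chi^{-1}$. By uniqueness $u_1$ is even, so $\chi$ is an odd $C^1$ diffeomorphism of $\mathbb R$. By (2), $u_1'(s)=cs-\sigma(s)/\gamma$ and $\sigma'(0)=b_1$. Also $\chi$ is $C^2$ on $(0,\infty)$, where
$$\frac{\chi''}{\chi'}=\Big(c\chi-\frac s\gamma\Big)\chi'-u_0' .\tag{B.1}$$

**Lemma B.2.** *The map $\chi$ is convex on $(0,\infty)$, and $u_1$ is a profile.*

*Proof.* Suppose $\chi''(s_0)<0$ for some $s_0>0$. Let $\lambda$ be the tangent line of $\chi$ at $s_0$, with slope $\kappa>0$. The function
$$f(s)=u_0'(s)-\kappa\,(c\lambda(s)-s/\gamma)$$
is convex on $(0,\infty)$. By (B.1),
$$f(s)=c\kappa(\chi-\lambda)(s)-\chi''(s)/\kappa\qquad\text{whenever }\chi'(s)=\kappa .\tag{B.2}$$
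In particular $f(s_0)>0$.

The function $\chi-\lambda$ has a negative minimum on $[0,s_0]$, at some $s_1<s_0$. If $s_1>0$, then $f(s_1)<0$ by (B.2). If $s_1=0$, then $\lambda(0)>0$ and $f(0+)<0$. In either case, convexity gives $f\ge f(s_0)$ on $[s_0,\infty)$.

We have $\chi'<\kappa$ immediately to the right of $s_0$. At a first later point with $\chi'=\kappa$, we would have $\chi<\lambda$ and $\chi''\ge0$, hence $f<0$ by (B.2). So there is no such point, and $0<\chi'<\kappa$ and $\chi<\lambda$ on $(s_0,\infty)$. Now (B.1) gives
$$(\log\chi')'\le-\min\{u_0',f\}\le-f(s_0)\qquad\text{for large }s .$$
This makes $\chi$ bounded, a contradiction.

Thus $\sigma$ is concave and $u_1'$ is convex on $(0,\infty)$. Lemma B.1 gives the semiconcavity of $u_1$. ∎

### B.3 The reverse map

**Proposition B.3.** *Under Assumption 1, for all $x_1,x_2\in\mathbb R^d$,*
$$|S^*(x_1)-S^*(x_2)|\le2\sigma(|x_1-x_2|/2).$$

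*Proof.* **Step 1: reduction.** Mollifying $U_0$ preserves (5). Choose mollifications within $1/k$ of $U_0$ on $B_k$, restrict the densities to $B_k$, and normalize. These laws converge to $p$ in $\mathcal W_2$.

By Lemma A.1, we may therefore assume that the data live on a ball $\Omega$, that $U_0$ is smooth and satisfies (5) everywhere, and that $T=\nabla\psi:\Omega\to\mathbb R^d$ is a smooth diffeomorphism satisfying (2). The one-dimensional objects are unchanged.

For $y_1\ne y_2$ in $\Omega$, put $r=|y_1-y_2|$, $\nu=(y_1-y_2)/r$, and
$$W(y_1,y_2)=\langle T(y_1)-T(y_2),\nu\rangle-2\chi(r/2).$$
It suffices to prove $W\ge0$, since this implies $|T(y_1)-T(y_2)|\ge2\chi(r/2)$. Suppose instead that $\inf W=-\delta<0$.

**Step 2: the infimum is attained.** The first term of $W$ is nonnegative and $\chi(0)=0$. So along a minimizing sequence, $r$ stays away from zero and the first term is bounded. Since $\Omega$ is a ball, the midpoints $\bar y$ stay in a compact subset of $\Omega$.

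Monotonicity gives $\langle T(y_2),\nu\rangle\le\langle T(\bar y),\nu\rangle$. Therefore $\langle T(y_1),y_1-\bar y\rangle\le C$. For a small fixed $\epsilon>0$, apply monotonicity to the points $y_1$ and $\bar y+\epsilon T(y_1)/|T(y_1)|$. This gives
$$\epsilon|T(y_1)|\le\langle T(y_1),y_1-\bar y\rangle+C .$$
So $T(y_1)$ is bounded, and $y_1$ stays in a compact subset of $\Omega$. The same holds for $y_2$. Fix a minimizing pair.

**Step 3: first-order conditions.** Put $k(t)=t(2\chi(t/2)-\delta)$. The function
$$\langle T(y_1)-T(y_2),y_1-y_2\rangle-k(|y_1-y_2|)\tag{B.3}$$
is nonnegative and vanishes at our pair. From now on, $\chi$ and its derivatives are evaluated at $s=r/2$.

Write $T(y_1)-T(y_2)=\theta\nu+w$ with $w\perp\nu$. Then $\theta=2\chi-\delta\ge0$, and
$$k'(r)=\theta+r\chi'>0,\qquad k''(r)=2\chi'+r\chi''/2>0,$$
where the last inequality uses Lemma B.2. Let $A_i=\nabla^2\psi(y_i)$. The gradient of (B.3) vanishes, so
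$$A_1\nu=A_2\nu=v,\qquad v:=\chi'\nu-w/r .\tag{B.4}$$

**Step 4: second-order conditions.** Let $M_i=\nabla^2\partial_\nu\psi(y_i)$, and write $M_i[\xi]=\langle M_i\xi,\xi\rangle$. Vary the pair in a direction $(\xi_1,\xi_2)$. Put $\zeta=\xi_1-\xi_2$, and let $\zeta^\perp$ be its component orthogonal to $\nu$. The second derivative of (B.3) is nonnegative, which means
$$r\big(M_1[\xi_1]-M_2[\xi_2]\big)+2\langle A_1\xi_1-A_2\xi_2,\zeta\rangle\ge k''\langle\nu,\zeta\rangle^2+\frac{k'}r|\zeta^\perp|^2 .\tag{B.5}$$

First take $\xi_1=-\xi_2=\nu/\sqrt{\chi'}$. By (B.4), the second term on the left equals $8$. The right side equals $8+2r\chi''/\chi'$. Hence
$$M_1[\xi_1]-M_2[\xi_2]\ge2\chi''/\chi' .$$

Next, diagonalize the two positive forms simultaneously on the hyperplane $v^\perp$. This gives a basis $z_1,\dots,z_{d-1}$ of $v^\perp$ that is orthonormal for $A_1$ and orthogonal for $A_2$, with $\langle A_2z_j,z_j\rangle=t_j^2$ and $t_j>0$. Take $\xi_1=z_j$ and $\xi_2=z_j/t_j$. Then
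$$\langle A_1\xi_1-A_2\xi_2,\zeta\rangle=(1-t_j)(1-1/t_j)\le0 .$$
The right side of (B.5) is nonnegative, so $M_1[\xi_1]-M_2[\xi_2]\ge0$.

By (B.4), $v^\perp$ is the $A_i$-orthogonal complement of $\nu$ for both values of $i$, and $\langle A_i\nu,\nu\rangle=\chi'$. So for each $i$, the $d$ vectors chosen as $\xi_i$ form an $A_i$-orthonormal basis. Summing the $d$ inequalities gives
$$\operatorname{tr}(A_1^{-1}M_1)-\operatorname{tr}(A_2^{-1}M_2)\ge2\chi''/\chi' .\tag{B.6}$$

**Step 5: the equation.** By (2), $\nabla U_1(T(y))=cT(y)-y/\gamma$. Differentiating the second equation of (2) in the direction $\nu$ gives
$$\operatorname{tr}(A_i^{-1}M_i)=\langle cT(y_i)-y_i/\gamma,\,v\rangle-\partial_\nu U_0(y_i).$$
Subtract these two identities and use (5), and then (B.1):
$$\operatorname{tr}(A_1^{-1}M_1)-\operatorname{tr}(A_2^{-1}M_2)\le c\theta\chi'-\frac{c|w|^2}r-\frac{r\chi'}\gamma-2u_0'(s)\le\frac{2\chi''}{\chi'}-c\delta\chi' .$$
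This contradicts (B.6). ∎

### B.4 Proofs of the main statements in Section 4

*Proof of Theorem 4.1.* (i) Since $\sigma$ is concave on $[0,\infty)$, Proposition B.3 gives $\operatorname{Lip}(S_1^*)\le\sigma'(0)=b_1$. For $x-y=r\nu$ with $|\nu|=1$ and $r>0$, it also gives
$$\langle\nabla U_1(x)-\nabla U_1(y),\nu\rangle\ge cr-\frac2\gamma\sigma(r/2)=2u_1'(r/2).$$
By Lemma B.2, Assumption 1 holds for $(U_1,u_1)$. Induction proves (i).

(iii) Iterate Lemma B.1, and note that $a_1\cdots a_N=\sqrt{\Lambda/\Lambda_N}\le\sqrt\Lambda$.

(ii) Let $\bar a_n,\bar\Lambda_n$ be given by (6), started from $\bar\Lambda$. Lemma B.1 in dimension one gives $1/b_n\le\bar a_n$, so $\max\{1,b_n\}\le\bar a_nb_n$. It also gives $u_N(s)\le u_N(0)+\bar\Lambda_Ns^2/2$, so $\bar\rho_N(0)\le\sqrt{\bar\Lambda_N/2\pi}$. Therefore
$$\prod_{n=1}^N\max\{1,b_n\}\le\sqrt{\frac{\bar\Lambda}{\bar\Lambda_N}}\ \frac{\bar\rho_N(0)}{\bar\rho_0(0)}\le K .$$

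For $N\ge1$ we have $u_N'(0)=0$ and $c-K/\gamma\le u_N''\le\bar\Lambda$. So $|u_N(s)-u_N(0)|\le Cs^2$ uniformly in $N$. By Lemma 2.1, $\bar\rho_N$ converges to the Gaussian in total variation. It follows that $\bar\rho_N(0)\to(2\pi)^{-1/2}$, that is, $b_1\cdots b_N\to K_\infty$.

For sharpness, let $f=u_0'$ and $r=x-y>0$. If $x>0>y$, then $f(x)-f(y)=f(x)+f(-y)\ge2f(r/2)$. If $x>y>0$, then
$$f(x)-f(y)\ge f(r)-f(0+)\ge f(r)+f(0+)\ge2f(r/2).$$
The remaining case follows by symmetry, so $U_0=u_0$ satisfies (5). Each $S_n^*$ then fixes $0$ and has derivative $b_n$ there. ∎

*Proof of Theorem 4.2.* By the first equation in (2), for all $x$ and $z$,
$$\frac{|z|^2}2+\frac{|z-x|^2}{2\gamma}=U_k(z)+\frac{D_k(x,z)}\gamma+\frac{|x|^2/2-\psi_k(x)}\gamma .$$
The last term does not depend on $z$. Take $z=T(x)$ and $z=T_k^*(x)$, subtract, and use the second equation in (2):
$$\mathcal L(T;x)-\mathcal L(T_k^*;x)=\log\frac{\rho_{k-1}(x)}{\rho_k(T(x))\,|\det DT(x)|}+\frac{D_k(x,T(x))}\gamma .\tag{B.7}$$
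Apply this to $T_k$ at $x_{k-1}$ and sum over $k$. The logarithms telescope to $\log(p/g_n)(x)$, because $g_n=(\rho_n\circ\Phi_n)|\det D\Phi_n|$. ∎

*Proof of Corollary 4.3.* Integrate (7) against $p$. The negative part of $\log(p/g_N)$ is integrable and $D_k\ge0$, so $\mathrm{KL}(p\|g_N)\le\sum_n\delta_n$. Since $\Phi_N$ is a bijection, $\mathrm{KL}(p\|g_N)=\mathrm{KL}(p_N\|\rho_N)$ and $\mathrm{TV}(p,q_0)=\mathrm{TV}(p_N,q)$. Conclude by the triangle inequality, Pinsker's inequality and Lemma 2.1. ∎

## Appendix C. Proofs and lemmas in Section 5

Write $\ell=\log m$, so that $N\le C\ell$ and $R=\ell^3$. In Sections C.1–C.3, Assumption 2 is in force and $m$ is large.

### C.1 Uniform smoothness of the exact blocks

**Lemma C.1.** *Uniformly in $n\ge1$ and $r\ge1$:*

*(i) $K^{-1}I\preceq\nabla^2\psi_n\preceq\sqrt\Lambda\, I$;*

*(ii) $|T_n^*(x)|+|S_n^*(x)|+|\Phi_n^*(x)|+|\nabla U_{n-1}(x)|\le C(1+|x|)$;*

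*(iii) $p(x)\le Ce^{-|x|^2/C}$, $G(p)\le C$ and $\rho_n(B_r^c)\le Ce^{-r^2/C}$;*

*(iv) $\|\nabla^2\psi_n\|_{C^\beta(B_r)}\le Cr^C$.*

*Proof.* Part (i) follows from Theorem 4.1. Assumption 2 gives
$$\alpha|x|^2/2-C|x|\le U_0(x)-U_0(0)\le\Lambda|x|^2/2+C|x| .$$
Normalization then gives $|U_0(0)|\le C$, and the two bounds on $p$ follow.

By Lemma 2.1 and (F3), the second moments of the $\rho_n$ are uniformly bounded. The maps $T_n^*,S_n^*,\Phi_n^*$ are uniformly Lipschitz and transport these laws to one another, so their values at $0$ are bounded. With (2), this proves (ii). The tail bound follows from $\rho_n=(\Phi_n^*)_\#p$.

For (iv), let $J_n=\log\det\nabla^2\psi_n$, which is bounded by (i). Call a sequence of functions *tame in $C^s$* if its $C^s(B_r)$ norms are at most $Cr^C$, uniformly in $n$.

If $J_n$ is tame in $C^s$ for a non-integer $s$, then so is $\nabla^2\psi_n$. To see this, take $y\in B_r$ and consider $t^{-2}\psi_n(y+t\,\cdot)$. For $t=(C'r^{C'})^{-1}$ with $C'$ large, its log-determinant has bounded $C^s(B_1)$ norm. Apply (F2) and scale back.

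By (2),
$$\nabla J_n=\nabla^2\psi_n\,(\nabla U_n\circ T_n^*)-\nabla U_{n-1}.\tag{C.1}$$
So (i) and (ii) show that $J_n$ is tame in $C^s$ for $s=\beta-\lfloor\beta\rfloor$.

Suppose $J_n$ is tame in $C^s$ with $s\le\beta-1$. Then $\nabla^2\psi_n$ is tame in $C^s$, and by (i), both $T_n^*$ and its inverse are tame in $C^{s+1}$. Hence $\nabla U_n$ is tame in $C^s$, by (2) for $n\ge1$ and by Assumption 2 for $n=0$. By (C.1), $J_n$ is tame in $C^{s+1}$. After $\lfloor\beta\rfloor$ repetitions we reach $s=\beta$. ∎

Part (i) implies
$$\frac{|z-T_n^*(x)|^2}{2\sqrt\Lambda}\le D_n(x,z)\le\frac K2|z-T_n^*(x)|^2 .\tag{C.2}$$

### C.2 Proof of Theorem 5.1

**Step 1: deterministic bounds.** Take any blocks $T_n\in\mathcal T_n$. By Theorem 4.1, every composition of consecutive blocks is $e\sqrt\Lambda$-Lipschitz and has an $eK$-Lipschitz inverse. Hence $|\Phi_n(x)|\le C(|x|+\ell^2)$, and trajectories starting in $B_\ell$ stay in $B_R$. With $Q=|\Phi_N-\Phi_N^*|^2$, we also get
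$$\log_+(p/q_0)(x)+Q(x)\le C(|x|^2+\ell^4).\tag{C.3}$$

Put $\Delta_n=\mathcal L(\tilde T_n;\cdot)-\mathcal L(T_n^*;\cdot)$. By (B.7),
$$\Delta_n(x)=z_n(x)+\frac{D_n(x,\tilde T_n(x))}\gamma,\qquad z_n=\log\frac{\rho_{n-1}}{\tilde g_n},\qquad\tilde g_n=(\tilde T_n^{-1})_\#\rho_n .$$
By (2),
$$z_n=U_n\circ\tilde T_n-U_n\circ T_n^*-\log|\det D\tilde T_n|+\log\det DT_n^* .$$
So on $B_R$ we have $|z_n|\le CR\eta$, and (C.2) bounds the other term of $\Delta_n$ by $C\eta^2$.

If $R\eta$ exceeds a small constant, (C.3) already proves the theorem. We may thus assume that $|z_n|$ and $|\Delta_n|$ are at most $\eta':=CR\eta\le1$ on $B_R$. Put $F_n=\Delta_n1_{B_R}$. Since $z\le1-e^{-z}+z^2$ for $|z|\le1$,
$$\int F_n\rho_{n-1}\le\tilde g_n(B_R^c)+C\eta'^2\le\frac1m+C\eta'^2 .\tag{C.4}$$
The last step uses $|\tilde T_n^{-1}(y)|\le eK(|y|+\ell)$ and Lemma C.1(iii).

**Step 2: a good event.** Put $t=NH+3\ell$. Fix $n\le N$ and elements $T_1^\circ,\dots,T_n^\circ$ of the nets. Let $\Phi_n^\circ$ and $g_n^\circ$ be the associated map and density, as in Theorem 4.2, and put
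$$h_n=h(p,g_n^\circ)=h\big((\Phi_n^\circ)_\#p,\rho_n\big).$$
For $n=N$, put $Q^\circ=|\Phi_N^\circ-\Phi_N^*|^21_{B_\ell}$. Each of the following fails with probability at most $e^{-t}$:
$$h_n^2\le\mathbb P_m\log(p/g_n^\circ)+2t/m,\tag{C.5}$$
$$\mathbb P_m(F_{n+1}\circ\Phi_n^\circ)\le\int F_{n+1}\rho_n+2\eta'h_n+\eta'\sqrt{2t/m}\qquad(n<N),\tag{C.6}$$
$$\int Q^\circ p\le2\,\mathbb P_mQ^\circ+C\ell^4t/m\qquad(n=N).\tag{C.7}$$

For (C.5), apply Markov's inequality to $\prod_i\sqrt{g_n^\circ/p}\,(X_i)$, whose mean is $(1-h_n^2/2)^m$. For (C.6), use Hoeffding's inequality and $\|(\Phi_n^\circ)_\#p-\rho_n\|_{L^1}\le2h_n$. For (C.7), use Bernstein's inequality and $0\le Q^\circ\le C\ell^4$.

There are at most $(N+1)e^{NH}$ sequences of net elements, including the empty one. So with probability at least $1-1/m$, (C.5)–(C.7) hold for all of them, and all $X_i$ lie in $B_\ell$. The rest of the proof is deterministic on this event.

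**Step 3: passing to the nets.** Let $T_1,\dots,T_N$ satisfy (3), and choose net elements $T_n^\circ$ within $m^{-3}$ of $T_n$. On $B_\ell$,
$$|\Phi_n-\Phi_n^\circ|\le CNm^{-3},\qquad\|DT_n\circ\Phi_{n-1}-DT_n^\circ\circ\Phi_{n-1}^\circ\|\le CNm^{-2}.$$
By Assumption 3 and Lemma C.1, $\Delta_n$ is $Cm$-Lipschitz on $B_R$. Consequently, on $B_\ell$, each of
$$|\log g_n-\log g_n^\circ|,\qquad|\Delta_n\circ\Phi_{n-1}-F_n\circ\Phi_{n-1}^\circ|,\qquad|Q-Q^\circ|$$
is at most $1/m$.

**Step 4: closing the recursion.** Put
$$h_*=\max_{n\le N}h_n,\qquad\varepsilon^2=t/m+N\varepsilon_{\rm opt}+N^2\eta'^2 .$$
Use $\tilde T_k$ as a competitor in (3). By Step 3, (C.6) and (C.4), the empirical mean of the left side of (7) is at most
$$\sum_{k\le n}\big(\varepsilon_{\rm opt}+\mathbb P_m(\Delta_k\circ\Phi_{k-1})\big)\le N\Big(\varepsilon_{\rm opt}+\frac2m+C\eta'^2+\eta'\sqrt{\frac{2t}m}+2\eta'h_*\Big)\le C\varepsilon^2+2\varepsilon h_* .$$
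Combining this with (7), (C.5) and Step 3 gives, for every $n\le N$,
$$h_n^2+\frac1\gamma\sum_{k\le n}\mathbb P_mD_k(\Phi_{k-1},\Phi_k)\le C\varepsilon^2+2\varepsilon h_* .$$
Maximizing over $n$, we obtain
$$h_*\le C\varepsilon,\qquad\sum_{k\le N}\mathbb P_mD_k(\Phi_{k-1},\Phi_k)\le C\varepsilon^2 .\tag{C.8}$$

**Step 5: the KL bound.** By Step 3,
$$\int\sqrt{pg_N}\ge e^{-1/(2m)}\Big(\int\sqrt{pg_N^\circ}-p(B_\ell^c)^{1/2}\Big).$$
So $h^2(p,g_N)\le h_N^2+C/m$. By the choice of $N$, also $h^2(g_N,q_0)=h^2(\rho_N,q)\le G(\rho_N)\le C/m$. Hence $h(p,q_0)\le C\varepsilon$.

The elementary inequality $r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2$ gives
$$\mathrm{KL}(p\|q_0)\le C\int\big(1+\log_+(p/q_0)\big)(\sqrt p-\sqrt{q_0})^2 .$$
On $B_\ell\cup\{p\le q_0\}$, the first factor is at most $C\ell^4$ by (C.3). Elsewhere the second factor is at most $p$, and the integral over that region is at most $1/m$. Thus $\mathrm{KL}(p\|q_0)\le C\ell^4\varepsilon^2$.

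**Step 6: the encoder bound.** Replace the learned blocks by the exact ones, starting from the last. Theorem 4.1(iii) gives
$$|\Phi_N-\Phi_N^*|\le\sqrt\Lambda\sum_{k\le N}|\Phi_k-T_k^*\circ\Phi_{k-1}| .$$
By (C.2) and (C.8), $\mathbb P_mQ\le CN\varepsilon^2$. Now use (C.7) and Step 3 on $B_\ell$, and (C.3) outside it. This gives $\int Qp\le C\ell^4\varepsilon^2$.

Since $\varepsilon^2\le C\ell^C(H/m+\eta^2+\varepsilon_{\rm opt})$, the theorem follows. ∎

### C.3 Proof of Corollary 5.2

We verify Assumption 3 for the classes (8).

**Property 1.** Each map in (8) is the gradient of a strongly convex function, so it is a diffeomorphism with the required bounds. Markov's inequality for polynomials, applied on each grid cell, gives $\operatorname{Lip}(DT)\le C/\omega\le m$.

**Property 2.** The class has $C^1(B_R)$ norm at most $CR$ and lies in an affine space of dimension at most $C(\ell^5/\omega)^d$. The volume bound for nets gives $H\le C\ell^C\omega^{-d}$.

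**Property 3.** Let $f(x)=\psi_n(x)-\psi_n(0)-|x|^2/(2b_n)$. By Theorem 4.1,
$$0\preceq\nabla^2f\preceq(a_n-1/b_n)I .$$
We first cut $f$ off while nearly preserving these bounds.

Let $M=\sup_{B_{R+2}}|\nabla f|\le CR$ and $f_M(x)=\inf_y\{f(y)+M|x-y|\}$. This function is convex, $M$-Lipschitz, and equal to $f$ on $B_{R+2}$. Its conjugate is the restriction of the conjugate of $f$ to $\overline B_M$, and so is at least as strongly convex. Therefore $f_M$ satisfies the same Hessian bounds as $f$.

Let $\hat f$ be the convolution of $f_M$ with an even mollifier at scale $\ell^{-2}$. Then $\|\hat f-f\|_{C^1(B_{R+1})}\le C\ell^{-2}$. Take smooth cutoffs with values in $[0,1]$ as follows. The function $\zeta_1$ equals $1$ on $B_R$, vanishes outside $B_{R+1}$, and has bounded derivatives. The function $\zeta_2$ equals $\zeta(\cdot/\ell^5)$, where $\zeta=1$ on $B_1$ and $\zeta$ is supported in $B_2$. Put
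$$w=\zeta_2\big(\zeta_1f+(1-\zeta_1)\hat f\big).$$
Then $w=f$ on $B_R$, and $\|w\|_{C^{\beta+2}}\le C\ell^C$ by Lemma C.1(iv). Since $|\hat f(x)|\le M(1+|x|)$ and $M/\ell^5\le C\ell^{-2}$,
$$\nabla^2w=\zeta_2\big(\zeta_1\nabla^2f+(1-\zeta_1)\nabla^2\hat f\big)+O(\ell^{-2}).$$

The local spline quasi-interpolant $v\in\mathcal V$ of $w$ satisfies the standard estimate [29]
$$\|v-w\|_{C^2(\mathbb R^d)}\le C\omega^\beta\|w\|_{C^{\beta+2}}\le C\ell^C\omega^\beta .$$
Put $\tilde T_n=\mathrm{Id}/b_n+\nabla v$. The eigenvalues of $D\tilde T_n$ lie in $[1/b_n-C\ell^{-2},\,a_n+C\ell^{-2}]$. The constraints in (8) allow a margin of at least $1/(2KN)$ on each side, which exceeds $C\ell^{-2}$. Also $|\tilde T_n(0)|\le C\le\ell$. So $\tilde T_n\in\mathcal T_n$, and Property 3 holds with $\eta\le C\ell^C\omega^\beta$.

Finally, $\omega^{-d}/m=\omega^{2\beta}=m^{-2\beta/(2\beta+d)}$, and Theorem 5.1 gives the result. ∎

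### C.4 Proof of Corollary 5.3

By Theorem 4.1(ii), every product of the numbers $\operatorname{Lip}(T_n^{-1})$ over distinct indices $n\le N$ is at most $eK$. Hence (F3) gives
$$\mathcal W_2(p,q_0)\le eK\,\mathcal W_2(p_N,q)\le eK\sqrt{2\,\mathrm{KL}(p_N\|q)}=eK\sqrt{2\,\mathrm{KL}(p\|q_0)} .$$

Now start the exact and computed reverse processes from the same point $Y_N=\tilde Y_N\sim q$. That is, put $Y_{n-1}=T_n^{-1}(Y_n)$ and $\tilde Y_{n-1}=S_n(\tilde Y_n)$. Writing $S_n=T_n^{-1}\circ(T_n\circ S_n)$ and using (4),
$$\|\tilde Y_{n-1}-Y_{n-1}\|_{L^2}\le\operatorname{Lip}(T_n^{-1})\big(\varepsilon_{\rm inv}+\|\tilde Y_n-Y_n\|_{L^2}\big).$$
Iterating gives $\mathcal W_2(q_0,\tilde q_0)\le eKN\varepsilon_{\rm inv}$. The triangle inequality completes the proof. ∎
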